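# Reciprocity IQCs Improve on D-Scales for a Scalar LTI Uncertainty on a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon robustness analysis describes a norm-bounded LTI uncertainty by dynamic D-scales. This paper shows that a scalar uncertainty with real coefficients satisfies further integral quadratic constraints (IQCs), which express its reciprocity. They add a skew-symmetric variable to the terminal condition of the usual Riccati test.

For linear time-varying plants with constant feedthrough, of magnitude less than one in the uncertainty loop, the limits of both tests are identified as the filter order grows. D-scales compute the worst-case gain over matrix-valued uncertainties, and the new IQCs compute it over symmetric ones.

For LTI plants, the new limit is asymptotically exact in two senses. It has the true exponential growth rate in the horizon $T$, provided no unstable closed-loop mode is hidden. It also has the true $T^{-2}$ correction to the infinite-horizon gain, provided the loop is robustly stable with a scalar performance channel and a unique nondegenerate peak at a finite, nonzero frequency. Second-order examples show that every D-scale can miss both quantities. The new test is not exact for general time-varying plants.

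## 1 Introduction

This paper concerns the finite-horizon gain of the interconnection $F_u(G,\Delta)$ of a linear time-varying (LTV) plant $G$ and an uncertainty $\Delta$. Seiler, Moore, Meissen, Arcak and Packard [1] bound this gain using IQCs [2] and Riccati differential equations. In both of their examples, $\Delta$ is a scalar, real-rational, stable system with $\|\Delta\|_\infty\le1$, and it is described by D-scales.

For an LTI plant on an infinite horizon, D-scales are exact for such a block [3], so there is no reason to look for other multipliers. The IQCs of [1], however, need only hold on one finite interval, and their multipliers may vary with time. This raises a question: *does this uncertainty satisfy finite-horizon IQCs that D-scales miss, and do they matter?*

The answer to both parts is yes. A real scalar system is reciprocal, and a reciprocal system cannot produce an output in quadrature with its input without absorbing energy. D-scales record only that the absorbed energy is nonnegative.

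The main contribution is a family of IQCs that records the rest (Section 2). Section 3 determines what the old and new tests compute as the filter order grows, for plants with constant feedthrough. Section 4 treats LTI plants. Under the hypotheses listed in the abstract, the new limit has the same long-horizon asymptotics as the true worst-case gain.

Section 5 gives examples. For $\ddot x+x=\Delta x+d$, the true gain and the new limit grow at the exponential rate $1/\sqrt8$. Every D-scale bound grows at rate at least $1/2$.

The closest earlier constraints are the hard D-scale IQCs of [4] and their versions with terminal cost [5, 6]. For the present uncertainty, these are D-scales in the sense of Definition 1. Skew cross terms appear in [6] for real *parametric* uncertainty, which has no phase. Constant matrix perturbations on a finite horizon are treated by interpolation in [7].

Several classical ideas are used:

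- D-scale bounds become exact when the uncertainty is enlarged to act on copies of the plant [8]. The D-scale half of Theorem 7 is a finite-horizon instance, related to time-domain model validation [9].
- Lemma 3 is an input-output form of the compatibility between storage and reciprocity [10, 11].
- Appendix A uses a lurking isometry [12], and is related to interpolation by passive networks [13].
- The least group delay in Theorem 9 also governs the instability margins of [14]. The nominal $T^{-2}$ law goes back to [15].

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_T$ is the $\mathcal L_2[0,T]$ norm, and $\|\cdot\|$ applied to a signal is the $\mathcal L_2[0,\infty)$ norm. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. $\mathbb{RH}_\infty$ is the set of proper, stable, real-rational functions, and $\alpha_+=\max(\alpha,0)$. All systems start at rest. A pole $p>0$ is fixed, and $\phi(s):=(s-p)/(s+p)$.

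## 2 Reciprocity IQCs

### 2.1 Uncertain LTV Systems

The plant $G$ is

$$
\begin{aligned}
\dot x&=A(t)x+B_1(t)w+B_2(t)d,\\
v&=C_1(t)x+D_{11}w+D_{12}d,\\
e&=C_2(t)x+D_{21}w+D_{22}d,
\end{aligned}\tag{1}
$$

with scalar $v,w$ and real, bounded, piecewise continuous coefficients. **Throughout, the matrices $D_{il}$ are constant and $|D_{11}|<1$.**

The symbol $\|e\|_\star$ denotes either $\|e\|_T$ or $|e(T)|$. These give the induced $\mathcal L_2$ gain and the $\mathcal L_2$-to-Euclidean gain, respectively. In the second case $D_{21}$ and $D_{22}$ are zero.

Let $\boldsymbol\Delta_{\rm mat}$ consist of all $\Delta\in\mathbb{RH}_\infty^{k\times k}$, $k\ge1$, with $\|\Delta\|_\infty\le1$. Let $\boldsymbol\Delta_{\rm sym}$ be the subset with $\Delta(s)^\top=\Delta(s)$, and $\boldsymbol\Delta_{\rm sc}$ the subset with $k=1$. A $k\times k$ uncertainty is connected by $w=\Delta v$ to $k$ copies of $G$. Quadratic expressions in the signals are then summed over the copies.

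The suprema of $\|e\|_\star/\|d\|_T$ over the three classes are denoted by

$$
g_{\rm sc}(T)\le g_{\rm sym}(T)\le g_{\rm mat}(T).
$$

The true worst-case gain is $g_{\rm sc}$.

These loops are uniformly well-posed. In the norm $\|\mathrm e^{-\lambda t}\cdot\|_T$, each $\Delta$ is a contraction, while the map $G_{11}:w\mapsto v$ has norm at most $|D_{11}|+O(1/\lambda)$. Taking $\lambda$ large shows that, on $\mathcal L_2[0,T]$,

$$
\sup_{\Delta\in\boldsymbol\Delta_{\rm mat}}\|(I-\Delta G_{11})^{-1}\|<\infty. \tag{2}
$$

Allowing complex signals does not change these gains. Moreover, $\operatorname{diag}(\delta,\bar\delta)$ is unitarily similar to a real matrix. Hence $g_{\rm mat}$ also bounds the gain for the complex uncertainty $\delta\Delta$, where $|\delta|\le1$ and $\Delta\in\boldsymbol\Delta_{\rm sc}$.

### 2.2 D-Scales

The following definition includes filters of any order, time-varying weights and block-diagonal terminal costs, provided $v$ and $w$ are weighted alike.

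**Definition 1.** A *D-scale* is an inequality $\langle v,Xv\rangle-\langle w,Xw\rangle\ge0$, with $X$ bounded and self-adjoint on $\mathcal L_2[0,T]$, that holds whenever $w=\Delta v$ and $\Delta\in\boldsymbol\Delta_{\rm sc}$.

**Lemma 2.** *Every D-scale holds for all $\Delta\in\boldsymbol\Delta_{\rm mat}$.*

**Proof.** The choice $\Delta=0$ gives $X\succeq0$. The choice $\Delta=\phi$ shows that $\phi$ is a contraction in the seminorm defined by $X$. Each $\Delta\in\boldsymbol\Delta_{\rm mat}$ equals $\Theta(\phi)$ for a matrix function $\Theta$ that is analytic and contractive on the closed unit disc. The matrix von Neumann inequality [12] states that such a function of a Hilbert space contraction is a contraction. ∎

### 2.3 The New Constraints

Let $\Delta\in\boldsymbol\Delta_{\rm sym}$, and let $h$ be the impulse response of its strictly proper part. For signals $f_1,f_2$ on $[0,t]$, possibly complex, define the Hermitian forms

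$$
\begin{aligned}
K_t(f_1,f_2)&:=\int_0^t f_1^*f_2-(\Delta f_1)^*(\Delta f_2)\,d\tau,\\
L_t(f_1,f_2)&:=\int_0^t\!\!\int_0^t f_1(\tau)^*h(2t-\tau-\tau')f_2(\tau')\,d\tau\,d\tau'.
\end{aligned}
$$

The first is the absorbed energy. The second is the Hankel form of $\Delta$.

**Lemma 3.** *For $\Delta\in\boldsymbol\Delta_{\rm sym}$, $-K_t\preceq L_t\preceq K_t$. If $f_1,f_2$ have square-integrable derivatives and vanish at $0$, then*

$$
L_t(\dot f_1,f_2)-L_t(f_1,\dot f_2)=f_1(t)^*(\Delta f_2)(t)-(\Delta f_1)(t)^*f_2(t). \tag{3}
$$

**Proof.** Let $R$ be time reversal about $t$ on $\mathcal L_2(\mathbb R)$. Since $\Delta$ is real and symmetric, its adjoint is $R\Delta R$. Thus $V:=R\Delta$ is a self-adjoint contraction.

Let $f$ be supported in $[0,t]$, and let $b$ be the part of $Vf$ on $[t,\infty)$. Then

$$
\langle f,Vf\rangle=L_t(f,f),\qquad \langle b,Vf\rangle=\|b\|^2=\|\Delta f\|_t^2 .
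$$

Causality gives $\langle b,Vb\rangle=0$. Therefore

$$
0\le\langle f\mp b,(I\pm V)(f\mp b)\rangle=K_t(f,f)\pm L_t(f,f).
$$

For (3), integrate each term on the left by parts. The integrals containing $\dot h$ cancel, leaving $f_1(t)^*(h*f_2)(t)-(h*f_1)(t)^*f_2(t)$. The feedthrough terms on the right of (3) cancel because $\Delta(\infty)$ is real and symmetric. ∎

The form $L_t$ depends on the unknown $\Delta$, but it can be eliminated. Pass $v$ through a stable real LTI filter with state $x_v$ and output $z_v$ such that

$$
x_v=E_0z_v,\qquad \dot x_v=E_1z_v
$$

for constant matrices $E_0,E_1$. The output $z_v=(x_v,v)$ always has this property. Define $x_w,z_w$ using the same filter.

Call a pair $(M,N)$ *admissible* if $M=M^\top$, $N=-N^\top$ and

$$
M\succeq\pm\mathcal W(N),\qquad \mathcal W(N):=E_1^\top NE_0-E_0^\top NE_1. \tag{4}
$$

**Theorem 4.** *Let $(M,N)$ be admissible and $w=\Delta v$ with $\Delta\in\boldsymbol\Delta_{\rm sym}$. Then for every $T>0$,*

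$$
q_{M,N}(v,w):=\int_0^T z_v^\top Mz_v-z_w^\top Mz_w\,dt+2x_v(T)^\top Nx_w(T)\ge0. \tag{5}
$$

**Proof.** Write $q_{M,N}=\langle M,K\rangle+\langle N,\Omega\rangle$, where

$$
K:=\int_0^T z_vz_v^\top-z_wz_w^\top\,dt,\qquad \Omega:=(x_vx_w^\top-x_wx_v^\top)(T). \tag{6}
$$

Scalar filters commute with $\Delta$, so $K_{il}=K_T(z_{v,i},z_{v,l})$. Set $L_{il}:=L_T(z_{v,i},z_{v,l})$. Lemma 3 gives

$$
-K\preceq L\preceq K,\qquad \Omega=E_1LE_0^\top-E_0LE_1^\top. \tag{7}
$$

Consequently,

$$
q_{M,N}=\tfrac12\langle M+\mathcal W(N),K+L\rangle+\tfrac12\langle M-\mathcal W(N),K-L\rangle\ge0.\qquad∎
$$

The choice $N=0$ gives the constraints used in [1]. For square-integrable signals, the new term vanishes as $T\to\infty$. It therefore leaves the frequency-domain multiplier unchanged.

There is also a version without terminal cost, which fits the definition of an IQC in [1].

**Corollary 5.** *Let $M(\cdot)$ be continuously differentiable and $N(\cdot)$ continuous. Suppose $M(T)\succeq0$ and $(-\dot M(t),N(t))$ is admissible for each $t$. Then every $\Delta\in\boldsymbol\Delta_{\rm sym}$ satisfies*

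$$
\int_0^T z_v^\top M(t)z_v-z_w^\top M(t)z_w+2x_v^\top N(t)x_w\,dt\ge0 .
$$

**Proof.** Apply (5) on $[0,t]$ with $(-\dot M(t),N(t))$ and integrate over $t$. Add (5) on $[0,T]$ with $(M(T),0)$. ∎

**Example 6.** A nonzero $N$ requires at least two filter states. Let $y_v=(s+p)^{-2}v$ and $z_v=(y_v,\dot y_v,\ddot y_v)$, indexed from $0$. Then (7) bounds a Wronskian:

$$
|\dot y_vy_w-y_v\dot y_w|(T)\le K_{11}+\sqrt{K_{00}K_{22}}.
$$

This fails for the constant $2\times2$ rotation through $\pi/2$, which has $K=0$ and generally a nonzero summed Wronskian. By Lemma 2, the constraints (5) are not all obtainable as combinations of D-scales.

## 3 Robust Performance

### 3.1 Analysis Condition

The *test* at level $\gamma$ asks for an admissible $(M,N)$ and an $\epsilon>0$ such that

$$
\|e\|_\star^2-\gamma^2\|d\|_T^2+q_{M,N}(v,w)\le-\epsilon\big(\|w\|_T^2+\|d\|_T^2\big) \tag{8}
$$

for all inputs $(w,d)$ of (1).

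This is a quadratic cost of the type covered by the strict bounded real lemma [1, Theorem 1]. The Riccati equation and the differential LMI of [1] are unchanged. Their terminal matrix acquires the block $\left[\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right]$ on the states $(x_v,x_w)$, and (4) replaces $M\succeq0$. The search over $(M,N,\gamma^2)$ remains convex.

### 3.2 Limits of the Two Hierarchies

From now on, the filter of order $\nu$ is

$$
z_{v,i}=\phi^iv\quad(0\le i\le\nu),\qquad x_{v,i}=\frac{\sqrt{2p}}{s+p}\,\phi^iv\quad(0\le i<\nu).
$$

Its outputs span the same space as the basis $1,(s+p)^{-1},\dots,(s+p)^{-\nu}$ of [1]. The matrices $E_0,E_1$ are given by

$$
x_{v,i}=\frac{z_{v,i}-z_{v,i+1}}{\sqrt{2p}},\qquad \dot x_{v,i}=\sqrt{2p}\,\frac{z_{v,i}+z_{v,i+1}}2. \tag{9}
$$

Let $\gamma_R^\nu(T)$ be the infimum of the levels that pass the test. Let $\gamma_D^\nu(T)$ be the same infimum with $N=0$. Both are nonincreasing in $\nu$, because admissible pairs can be padded with zeros.

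**Theorem 7.** *Consider (1) with constant feedthrough and $|D_{11}|<1$. For either gain and every $T,p>0$,*

$$
\lim_{\nu\to\infty}\gamma_R^\nu(T)=g_{\rm sym}(T),\qquad \lim_{\nu\to\infty}\gamma_D^\nu(T)=g_{\rm mat}(T).
$$

*Moreover, no D-scale used in place of $q_{M,N}$ in (8) certifies a level below $g_{\rm mat}(T)$.*

**Proof.** Sum (8) over the copies of $G$. Theorem 4 then gives $g_{\rm sym}\le\gamma$. For a D-scale, Lemma 2 gives $g_{\rm mat}\le\gamma$. The reverse inequalities for the limits are proved in Appendix A. ∎

Thus time variation within the D-scale class cannot improve on the limit of the hierarchy in [1]. On the other hand, whenever $g_{\rm sym}(T)<g_{\rm mat}(T)$, a reciprocity IQC of finite order improves on all D-scales.

## 4 Long Horizons

In this section $G$ is LTI. Write

$$
F(s,\delta):=G_{22}(s)+G_{21}(s)\,\delta\,(1-G_{11}(s)\delta)^{-1}G_{12}(s).
$$

For complex $|\delta|\le1$, let $(A_\delta,B_\delta,C_\delta,D_\delta)$ be the realization obtained from (1) by setting $w=\delta v$.

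### 4.1 Exponential Growth Rate

For $s=\sigma+j\omega$ with $\sigma>0$, the values $\Delta(s)$ of the uncertainties in $\boldsymbol\Delta_{\rm sc}$ form the lens

$$
\Lambda(s)=\big\{\delta:\ |\delta|\le1,\ \ 2\sigma|\operatorname{Im}\delta|\le|\omega|(1-|\delta|^2)\big\}. \tag{10}
$$

This is clear for $\omega=0$. Otherwise, the inequality is the Schwarz–Pick lemma at the points $s$ and $\bar s$. The functions $\pm(\lambda-s)/(\lambda+s)$, $0\le\lambda\le\infty$, trace the two boundary arcs. Their multiples by numbers in $[0,1]$ fill the lens.

With the convention $\sup\emptyset=0$, define

$$
\begin{aligned}
\sigma_{\mathbb R}&:=\sup\{\operatorname{Re}s>0:\ \det(sI-A_\delta)=0\text{ for some }\delta\in\Lambda(s)\},\\
\sigma_{\mathbb C}&:=\sup\{\operatorname{Re}s>0:\ \det(sI-A_\delta)=0\text{ for some }|\delta|\le1\}.
\end{aligned}
$$

**Theorem 8.** *Let $G$ be LTI, and let $(A_\delta,B_\delta,C_\delta)$ be stabilizable and detectable for all $|\delta|\le1$. Then, for either gain, as $T\to\infty$,*

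$$
\frac{\log(1+g_{\rm sc})}T\to\sigma_{\mathbb R},\qquad
\frac{\log(1+g_{\rm sym})}T\to\sigma_{\mathbb R},\qquad
\frac{\log(1+g_{\rm mat})}T\to\sigma_{\mathbb C}.
$$

**Proof.** *Upper bounds.* Fix $\sigma>\sigma_{\mathbb R}$. Since $0\in\Lambda(s)$, the matrix $A-\sigma I$ is Hurwitz. The identity

$$
\det(sI-A_\delta)=\det(sI-A)\,\frac{1-\delta G_{11}(s)}{1-\delta D_{11}}
$$

shows that $1-\delta G_{11}(s)\ne0$ on the closed set $\{\operatorname{Re}s\ge\sigma,\ \delta\in\Lambda(s)\}$. By compactness and $|G_{11}(\infty)|<1$, its modulus there is at least some $\epsilon>0$.

Let $\Delta\in\boldsymbol\Delta_{\rm sym}$, and let $u=u_1+ju_2$ be a unit vector with $u_1,u_2$ real. Symmetry gives

$$
u^*\Delta(s)u=u_1^\top\Delta(s)u_1+u_2^\top\Delta(s)u_2 .
$$

The right side belongs to $\boldsymbol\Delta_{\rm sc}$, so its value lies in $\Lambda(s)$. Hence $|u^*(I-G_{11}(s)\Delta(s))u|\ge\epsilon$, and the inverse of $I-G_{11}(s)\Delta(s)$ has norm at most $1/\epsilon$ for $\operatorname{Re}s\ge\sigma$.

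It follows that $\|\mathrm e^{-\sigma t}w\|_T\le C\|d\|_T$, and then $\|e\|_\star\le C'\mathrm e^{\sigma T}\|d\|_T$. The constants are independent of $\Delta$ and $T$. For $\boldsymbol\Delta_{\rm mat}$, repeat the argument with the unit disc in place of $\Lambda(s)$.

*Lower bounds.* Let $s_0$ be an eigenvalue of $A_\delta$ with $\operatorname{Re}s_0>0$. For $g_{\rm sc}$, assume $\delta\in\Lambda(s_0)$ and choose $\Delta\in\boldsymbol\Delta_{\rm sc}$ with $\Delta(s_0)=\delta$. For $g_{\rm mat}$, choose $\Delta\equiv\delta$.

Put $P=sI-A_{\Delta(s)}$, $B=B_{\Delta(s)}$ and $C=C_{\Delta(s)}$. The Hautus test gives functions, analytic near $s_0$, with $PX+BY=I$ and $X'P+Y'C=I$. Then

$$
P^{-1}=X+X'BY+Y'(CP^{-1}B)Y.
$$

Since $P(s_0)$ is singular, the closed-loop transfer function has a pole at $s_0$. In a minimal realization, steer the state to a corresponding eigenvector in unit time, and then set $d=0$. For $T\ge2$, either gain is at least a positive constant times $\mathrm e^{T\operatorname{Re}s_0}$. ∎

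### 4.2 Approach to the Infinite-Horizon Gain

The first example of [1] plots a finite-horizon bound as it approaches the infinite-horizon worst-case gain. The next theorem determines the leading term of this approach. It uses the following assumptions.

- **(A1)** $A$ is Hurwitz, $\|G_{11}\|_\infty<1$, and $d,e$ are scalar.
- **(A2)** The maximum $g_\infty$ of $|F(j\omega,\mathrm e^{j\theta})|$, over $\omega\in\mathbb R\cup\{\infty\}$ and $\theta$ modulo $2\pi$, is attained only at $\pm(\omega_0,\theta_0)$. Here $0<\omega_0<\infty$, and the Hessian at the maximum is nonsingular.

Then there are unique $a,c>0$ and $\tau_0\in\mathbb R$ such that

$$
|F(j(\omega_0+\eta),\mathrm e^{j(\theta_0+\vartheta)})|^2=g_\infty^2-a(\vartheta+\tau_0\eta)^2-c\eta^2+O(|\eta|^3+|\vartheta|^3). \tag{11}
$$

Thus $\tau_0$ is the group delay of $\Delta$ that would keep the peak flattest. Set

$$
\tau_*:=|\sin\theta_0|/\omega_0.
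$$

**Theorem 9.** *Let $G$ be LTI and satisfy (A1)–(A2). For the induced $\mathcal L_2$ gain, as $T\to\infty$,*

$$
g(T)^2=g_\infty^2-\frac{\pi^2}{T^2}\Big(c+a\,(\tau_{\min}-\tau_0)_+^2\Big)+o(T^{-2}). \tag{12}
$$

*Here $\tau_{\min}=\tau_*$ for both $g=g_{\rm sc}$ and $g=g_{\rm sym}$, whereas $\tau_{\min}=0$ for $g=g_{\rm mat}$.*

**Proof.** The lower bound is proved here. The upper bound must cover uncertainties that depend on $T$, and is proved in Appendix B.

One of the functions $\pm(\lambda-s)/(\lambda+s)$, $0\le\lambda\le\infty$, equals $\mathrm e^{j\theta_0}$ at $j\omega_0$. Its group delay there is $\tau_*$. For $g_{\rm mat}$, use instead the constant $\mathrm e^{j\theta_0}$, whose delay is zero.

The all-pass factor $-(s^2-\zeta s+\omega_0^2)/(s^2+\zeta s+\omega_0^2)$ equals $1$ at $j\omega_0$ and adds the delay $4/\zeta$. Hence there is an all-pass $\Delta$ with value $\mathrm e^{j\theta_0}$ and delay $\max(\tau_0,\tau_{\min})$ at $j\omega_0$.

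Its closed loop $P$ is stable. By (11),

$$
|P(j(\omega_0+\eta))|^2=g_\infty^2-\eta^2b(\eta),
$$

where $b$ is bounded and continuous, with $b(0)=c+a(\tau_{\min}-\tau_0)_+^2$.

Take $d=\mathrm e^{j\omega_0t}\sin(\pi t/T)$ on $[0,T]$, and zero afterwards. Parseval's identity, the substitution $\eta\mapsto\eta/T$, and dominated convergence give

$$
\|Pd\|^2/\|d\|^2=g_\infty^2-\pi^2b(0)T^{-2}+o(T^{-2}).
$$

Since $|d(t)|\le\pi(T-t)/T$, the state of $P$ at time $T$ is $O(1/T)$. The output energy after $T$ is therefore $O(T^{-2})=O(T^{-3})\|d\|^2$. This proves the lower bound. ∎

In particular, if $\tau_*>\max(\tau_0,0)$, then $g_{\rm sym}(T)<g_{\rm mat}(T)$ for all large $T$.

## 5 Examples

### 5.1 Undamped Oscillator

Let $\ddot x+x=w+d$ and $v=e=x$. Every closed loop with $w=\delta v$ is minimal, and its poles satisfy $\delta=s^2+1$. For $s=\sigma+j\omega$,

$$
|\delta|^2=(|s|^2-1)^2+4\sigma^2,\qquad \operatorname{Im}\delta=2\sigma\omega .
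$$

Thus $\sigma_{\mathbb C}=1/2$. A real pole $s>0$ would require $\delta>1$. For $\omega\neq0$, condition (10) becomes $(|s|^2-1)^2+8\sigma^2\le1$. Hence $\sigma_{\mathbb R}=1/\sqrt8$, and Theorem 8 gives

$$
g_{\rm sc},\ g_{\rm sym}=\mathrm e^{T/\sqrt8+o(T)},\qquad g_{\rm mat}=\mathrm e^{T/2+o(T)} .
$$

Every D-scale bound is too large by a factor exponential in $T$. The limit of the new test has the correct exponent.

### 5.2 Damped Oscillator

Let $\ddot x+\sqrt2\,\dot x+\tfrac52x=w+d$ and $v=e=x$. Then $F=1/(P(s)-\delta)$, where

$$
P(s)=s^2+\sqrt2s+\tfrac52,\qquad |P(j\omega)|^2=4+(\omega^2-\tfrac32)^2.
$$

Assumptions (A1)–(A2) hold with $g_\infty=1$, $\omega_0^2=3/2$ and $\theta_0=\pi/3$. The quadratic part of (11) is $-2(\vartheta-\sqrt2\eta)^2-3\eta^2$, and $\tau_*=1/\sqrt2$. Theorem 9 gives

$$
g_{\rm sc}^2,\ g_{\rm sym}^2=1-\frac{12\pi^2}{T^2}+o(T^{-2}),\qquad g_{\rm mat}^2=1-\frac{7\pi^2}{T^2}+o(T^{-2}).
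$$

D-scales are exact for this loop on the infinite horizon. They are conservative on every sufficiently long finite one.

### 5.3 A Time-Varying Plant for Which a Gap Remains

Let $T=4$ and $n\ge1$. The plant consists of five gated integrators, which accumulate

$$
x_0=\int_0^1d,\quad x_1=\int_1^{3/2}w,\quad x_2=\int_1^2w,\quad x_3=\int_2^3w,\quad x_4=\int_3^{7/2}w .
$$

On the four unit intervals, $v$ equals $0$, $x_0$, $nx_1$ and $n^2x_2$ in turn. The output is $e=x_4/n^2-x_3/n$.

Let $P_1$ and $P_2$ be the integrals of the step response of $\Delta$ over $[0,\frac12]$ and $[0,1]$. Then, uniformly in $\Delta$,

$$
e(4)=\big(P_1P_2-P_2P_1+O(1/n)\big)x_0 .
$$

The $\mathcal L_2$-to-Euclidean gain therefore has $g_{\rm sc}=O(1/n)$. The commutator is nonzero for $\Delta=\frac12(X+Y/(s+1))$, where $X,Y$ are noncommuting real symmetric contractions. Thus $g_{\rm sym}$ stays bounded away from zero as $n\to\infty$.

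## 6 Conclusions

A real scalar LTI uncertainty satisfies finite-horizon IQCs beyond D-scales. For plants with constant feedthrough and $|D_{11}|<1$, these constraints lower the limit of the analysis from the matrix-valued to the reciprocal worst-case gain. For LTI plants satisfying the hypotheses of Section 4, this recovers the true growth rate and the true $T^{-2}$ correction.

The filter order tends to infinity before the horizon does. No bound on the order needed for a given accuracy is proved here. Such a bound, and the case of time-varying feedthrough, remain open.

## References

1. P. Seiler, R. M. Moore, C. Meissen, M. Arcak, A. Packard. Finite horizon robustness analysis of LTV systems using integral quadratic constraints. *Automatica* 100:135–143, 2019. arXiv:1711.07248.
2. A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* 42, 1997.
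3. A. Packard, J. Doyle. The complex structured singular value. *Automatica* 29, 1993.
4. V. Balakrishnan. Lyapunov functionals in complex μ analysis. *IEEE Trans. Automat. Control* 47, 2002.
5. C. W. Scherer, J. Veenman. Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions. arXiv:1803.05804, 2018.
6. T. Holicki, C. W. Scherer. A dynamic S-procedure for dynamic uncertainties. arXiv:2205.05366, 2022.
7. A. Couthures, G. Bianchin, J. M. Hendrickx. Worst-case finite-horizon analysis of perturbed LQR via the performance estimation problem. arXiv:2610.29910, 2026.
8. H. Bercovici, C. Foias, A. Tannenbaum. The structured singular value for linear input/output operators. *SIAM J. Control Optim.* 34, 1996.
9. K. Poolla, P. Khargonekar, A. Tikku, J. Krause, K. Nagpal. A time-domain approach to model validation. *IEEE Trans. Automat. Control* 39, 1994.
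10. J. C. Willems. Dissipative dynamical systems, Part II. *Arch. Rational Mech. Anal.* 45, 1972.
11. A. van der Schaft, R. Sepulchre, T. Chaffey. Symmetry in linear physical systems. arXiv:2504.02062, 2025.
12. J. Agler, J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces.* AMS, 2002.
13. D. C. Youla, M. Saito. Interpolation with positive-real functions. *J. Franklin Inst.* 284, 1967.
14. S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, Y. Hori. Exact instability margin analysis and minimum-norm strong stabilization: phase change rate maximization. *IEEE Trans. Automat. Control* 69, 2024.
15. M. Kac, W. L. Murdock, G. Szegő. On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.* 2, 1953.

## Appendix A: Proof of Theorem 7

Let $\mathcal C_\nu$ be the cone of pairs $(K,\Omega)$ for which (7) has a symmetric solution $L$. It is closed, because $L$ is bounded in terms of $K$. The last formula in the proof of Theorem 4 shows that its dual cone is exactly the set of admissible pairs.

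### A.1 Approximate Interpolation

Signals may now take values in real $\ell_2$, corresponding to countably many copies of $G$. A matrix uncertainty acts on a finite-dimensional subspace, in an orthonormal basis, and is extended by zero.

**Lemma 10.** *If $q_{M,N}(v,w)\ge0$ for all admissible pairs of order $\nu$, then some $\Delta\in\boldsymbol\Delta_{\rm sym}$ satisfies*

$$
\|w-\Delta v\|_T\le2\|\phi^\nu v\|_T .
$$

*If the hypothesis holds only for $N=0$, the conclusion holds with $\Delta\in\boldsymbol\Delta_{\rm mat}$. For fixed $v$, the right side tends to zero as $\nu\to\infty$.*

**Proof.** Put $v_i:=x_{v,i}(T)$ for all $i\ge0$, and define $w_i$ likewise. The $v_i$ are the coefficients of $v(T-\cdot)$, extended by zero, in the orthonormal Laguerre basis. Therefore $\|v\|_T^2=\sum|v_i|^2$ and $(\phi v)_i=v_{i+1}$. This proves the last assertion, and gives

$$
K_{il}-K_{i+1,l+1}=\langle v_i,v_l\rangle-\langle w_i,w_l\rangle\qquad(i,l<\nu). \tag{13}
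$$

By the bipolar theorem, $(K,\Omega)\in\mathcal C_\nu$. Choose $L$ as in (7). Using (9), its equality constraint reads

$$
L_{i+1,l}-L_{i,l+1}=\langle v_i,w_l\rangle-\langle w_i,v_l\rangle. \tag{14}
$$

Factor $(K-L)/2$ and $(K+L)/2$ as Gram matrices and take the direct sum. This gives real vectors $\xi_0,\dots,\xi_\nu$ and a matrix $\Sigma=\operatorname{diag}(I,-I)$ with

$$
K_{il}=\langle\xi_i,\xi_l\rangle,\qquad L_{il}=-\langle\xi_i,\Sigma\xi_l\rangle .
$$

For $i<\nu$, put $\alpha_i=(\xi_{i+1},v_i)$ and $\beta_i=(\Sigma\xi_i,w_i)$. The second components are taken in the finite-dimensional span of these $v_i,w_i$. Equations (13) and (14) say that

$$
\langle\alpha_i,\alpha_l\rangle=\langle\beta_i,\beta_l\rangle,\qquad \langle\alpha_i,\beta_l\rangle=\langle\beta_i,\alpha_l\rangle .
$$

Thus every $\alpha_i+\beta_i$ is orthogonal to every $\alpha_l-\beta_l$. Let $U$ equal $-I$ on the span of the differences and $I$ on its orthogonal complement. Then $U$ is symmetric and orthogonal, and $U\alpha_i=\beta_i$. In block form,

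$$
\xi_i=\Sigma U_{11}\xi_{i+1}+\Sigma U_{12}v_i,\qquad w_i=U_{12}^\top\xi_{i+1}+U_{22}v_i . \tag{15}
$$

This recursion conserves energy. Its transfer function

$$
\Theta(\zeta)=U_{22}+\zeta\,U_{12}^\top(\Sigma-\zeta U_{11})^{-1}U_{12}=\sum_{m\ge0}\Theta_m\zeta^m
$$

is therefore contractive on the unit disc. It is also real-rational and symmetric. Hence $\Delta:=\Theta(\phi)$ belongs to $\boldsymbol\Delta_{\rm sym}$. It acts on coefficient sequences by the contraction $(\Delta v)_i=\sum_m\Theta_mv_{i+m}$.

Let $\tilde v$ be the sequence $(v_0,\dots,v_{\nu-1},0,\dots)$. For $i<\nu$, the sequence $w-\Delta\tilde v$ is the free response of (15) from $\xi_\nu$. For $i\ge\nu$, it equals $w_i$. Its squared norm is thus at most

$$
|\xi_\nu|^2+\|\phi^\nu w\|_T^2=\|\phi^\nu v\|_T^2 .
$$

The sequence $\Delta(v-\tilde v)$ also has norm at most $\|\phi^\nu v\|_T$. This proves the estimate.

If the hypothesis holds only for $N=0$, then $K\succeq0$. Factor $K$ and take $\Sigma=I$. By (13), some orthogonal $U$ maps each $\alpha_i$ to $\beta_i$. The argument then applies with $U_{21}$ in place of $U_{12}^\top$. ∎

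### A.2 Convergence of the Bounds

Let $\gamma>g_{\rm sym}(T)$, and suppose that (8) fails at every order. Put $J:=\|e\|_\star^2-\gamma^2\|d\|_T^2$.

Identify each bounded quadratic form $X$ in $(w,d)$ with a self-adjoint operator. For a trace-class operator $Z=\sum_l u_lu_l^*$, write $X[Z]:=\operatorname{tr}XZ$. This is the sum of $X$ over the inputs $u_l$.

**Step 1: separation.** At order $\nu$, the triples $(J[Z],K[Z],\Omega[Z])$ with $Z\succeq0$ and $\operatorname{tr}Z=1$ form a bounded convex set in a finite-dimensional space.

Suppose its closure were disjoint from $[0,\infty)\times\mathcal C_\nu$. Strict separation would give $\lambda\ge0$ and an admissible $(M,N)$ with $\lambda J+q_{M,N}\preceq-\epsilon I$. Since $J$ is bounded, $\lambda$ could be taken positive. Dividing by $\lambda$ would give (8).

Hence there is a $Z_\nu$ whose triple is within $1/\nu$ of this cone. By zero padding,

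$$
\liminf_\nu J[Z_\nu]\ge0,\qquad \liminf_\nu q[Z_\nu]\ge0 \tag{16}
$$

for every fixed admissible constraint $q$, of any order.

**Step 2: passage to the limit.** Along a subsequence, $Z_\nu$ converges against compact operators to a trace-class operator $Z\succeq0$.

Let $\Gamma(Z):=\sum_l\int_0^Tu_lu_l^\top dt$. Along a further subsequence, $\Gamma(Z_\nu)\to\Gamma(Z)+\bar Z$ for a constant matrix $\bar Z$. Lower semicontinuity of $X[\cdot]$ for $X\succeq0$ gives $\bar Z\succeq0$.

Because the feedthrough is constant, each form in (16) is multiplication by a constant matrix $X_\infty$ plus a compact operator. Hence

$$
X[Z_\nu]\to X[Z]+\langle X_\infty,\bar Z\rangle. \tag{17}
$$

Represent $Z$ by an $\ell_2$-valued input $(w,d)$, with outputs $(v,e)$. Represent $\bar Z$ as the Gram matrix of constant inputs $(\bar w,\bar d)$ to finitely many copies. Let $(\bar v,\bar e)$ be their images under the feedthrough. Then

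$$
\|w\|_T^2+\|d\|_T^2+|\bar w|^2+|\bar d|^2=1. \tag{18}
$$

**Step 3: the two parts satisfy the constraints separately.** Apply (16)–(17) to the constraint $\|\phi^mv\|_T^2-\|\phi^mw\|_T^2$, and let $m\to\infty$. Since $\phi(\infty)=1$, this gives $|\bar w|\le|\bar v|$.

Next, let $q$ be admissible of order $\nu$, and consider

$$
q\big((1-\phi^m)v,(1-\phi^m)w\big).
$$

This is admissible of order $\nu+m$. Indeed, the substitutions $z_i\mapsto z_i-z_{i+m}$ and $x_i\mapsto x_i-x_{i+m}$ preserve (9), so they transform (4) by a congruence.

This form is compact because $1-\phi^m$ is strictly proper. By (16)–(17), it is nonnegative at $(v,w)$. Letting $m\to\infty$ gives $q(v,w)\ge0$.

**Step 4: contradiction.** Lemma 10 gives $\Delta_\nu\in\boldsymbol\Delta_{\rm sym}$ with $\|w-\Delta_\nu v\|_T\to0$. Let $w^\nu$ be the closed-loop signal produced by $\Delta_\nu$ and the input $d$. By (2),

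$$
w-w^\nu=(I-\Delta_\nu G_{11})^{-1}(w-\Delta_\nu v)\to0 .
$$

Thus $\|e\|_\star\le g_{\rm sym}\|d\|_T$, and $d=0$ implies $w=0$.

Since $|\bar w|\le|\bar v|$, some scaled reflection $\Delta_0$ of norm at most one maps $\bar v$ to $\bar w$. The induced $\mathcal L_2$ gain of a loop is at least the norm of its feedthrough, so $|\bar e|\le g_{\rm sym}|\bar d|$. For the Euclidean gain this holds because $\bar e=0$. Also, $\bar d=0$ implies $\bar w=0$, because $|D_{11}|<1$.

Finally, (16)–(17) applied to $J$ give

$$
0\le(g_{\rm sym}^2-\gamma^2)\big(\|d\|_T^2+|\bar d|^2\big).
$$

Hence $d,\bar d,w,\bar w$ all vanish, contradicting (18).

For $\gamma_D^\nu$, take $N=0$, omit $\Omega$, and replace $\mathcal C_\nu$ by the positive semidefinite cone. The same proof then applies with the second part of Lemma 10. ∎

## Appendix B: Upper Bound in Theorem 9

Scale $e$ so that $g_\infty=1$. Put

$$
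\delta_0=\mathrm e^{j\theta_0},\qquad \alpha=\tau_{\min}-\tau_0,\qquad \rho(\omega)=\min(1,|\omega-\omega_0|,|\omega+\omega_0|).
$$

The proof shows that a nearly worst-case signal is a slowly modulated sinusoid, and then applies Lemma 3 to its envelope.

### B.1 Scaling the Plant

At a fixed frequency, regard $(w,d)\in\mathbb C^2$ as free and set $(v,e)=G(j\omega)(w,d)$. Since $a>0$, the product $G_{12}G_{21}$ is nonzero near $j\omega_0$. There, $(v,w)$ can serve as coordinates. Any Hermitian form in these coordinates has a representation of the following type, with $b_1\ge0$:

$$
|d|^2-|e|^2=\lambda(\omega)(|v|^2-|w|^2)+b_1(\omega)|\mathrm e^{j\theta(\omega)}v-w|^2+b_0(\omega)(|v|^2+|w|^2). \tag{19}
$$

Let $\beta>0$ be the value of $|d|^2/|w|^2$ at $\omega=\omega_0$, $w=\delta_0v$. Set $|w|=|v|$ in (19) and compare with (11). This shows that $b_1(\omega_0)=\beta a>0$, so the coefficients are smooth near $\omega_0$. It also gives

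$$
\theta(\omega_0+\eta)=\theta_0-\tau_0\eta+O(\eta^2),\qquad 2b_0(\omega_0+\eta)=\beta c\eta^2+O(|\eta|^3).
$$

Moreover, $\lambda(\omega_0)>0$. Indeed, $1-|F(j\omega_0,\delta)|^2$ is nonnegative on the unit disc. Its gradient at $\delta_0$ is nonzero, because $F(j\omega_0,\cdot)$ is a nonconstant Möbius map. In (19), only the term containing $\lambda$ contributes to this gradient.

At each $\omega\ne\pm\omega_0$, including infinity, $|d|^2-|e|^2$ is positive for all nonzero $(w,d)$ with $|w|\le|v|$. The strict S-lemma gives a $\lambda>0$ such that $|d|^2-|e|^2-\lambda(|v|^2-|w|^2)$ is positive definite. This condition is open in $\omega$ and convex in $\lambda$. A partition of unity therefore extends the local function $\lambda$ to a positive, continuous, even function on the extended axis, with the condition holding at all $\omega\ne\pm\omega_0$.

Let $\psi$ be the real outer function with $|\psi(j\omega)|^2=\lambda(\omega)$. Both $\psi$ and $\psi^{-1}$ are bounded and causal, and they commute with $\Delta$. Replace $(v,w)$ by $(\psi v,\psi w)$, and $\beta$ by $\beta/\lambda(\omega_0)$. The closed loops are unchanged. Rationality of the scaled plant will not be needed.

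In the new variables, define

$$
H_\omega:=|d|^2+|w|^2-|e|^2-|v|^2,\qquad Q_\eta:=a|\delta_0v-w-j\tau_0\eta w|^2+c\eta^2|w|^2 .
$$

For small $\eta$, the form $Q_\eta$ is comparable to $|\delta_0v-w|^2+\eta^2|w|^2$. Equation (19) thus gives

$$
H_{\omega_0+\eta}=(1+O(\eta))\,\beta Q_\eta. \tag{20}
$$

Together with definiteness away from $\pm\omega_0$ and the definition of $\beta$, this gives a constant $C$ such that, at all frequencies,

$$
\rho^2(|w|^2+|d|^2)\le CH_\omega,\qquad \big||d|^2-\beta|w|^2\big|\le CH_\omega^{1/2}(|w|^2+|d|^2)^{1/2}. \tag{21}
$$

These estimates extend to any number of copies by summation and Cauchy–Schwarz.

### B.2 Envelope Estimates

Take a real closed-loop trajectory with $\|d\|_T=1$, and let $\mathcal E:=1-\|e\|_T^2$. The goal is

$$
\mathcal E\ge\pi^2(c+a\alpha_+^2)T^{-2}-o(T^{-2}).
$$

It suffices to consider trajectories with $\mathcal E\le\pi^2(c+a\alpha_+^2)T^{-2}$. All estimates below are uniform in the trajectory, in $\Delta$ and in its size $k$.

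Set $w=0$ and $d=0$ after time $T$, and let $v,e$ continue as outputs of the plant. By (A1), $\|w\|=O(1)$. Put $\mathcal I:=\frac1{2\pi}\int H_\omega(\hat w,\hat d)\,d\omega$. Parseval's identity gives

$$
\mathcal E=\mathcal I+(\|v\|^2-\|w\|^2)+(\|e\|^2-\|e\|_T^2). \tag{22}
$$

All three terms are nonnegative, so each is $O(T^{-2})$.

Let $\ell\ge1$ be a multiple of $\pi/\omega_0$, and let $\chi(s):=\big((1-\mathrm e^{-\ell s})/(\ell s)\big)^2$. Its impulse response is supported on $[0,2\ell]$. Define

$$
u:=\chi(\mathrm e^{-j\omega_0t}w),\qquad u+y:=\delta_0\,\chi(\mathrm e^{-j\omega_0t}v),\qquad r:=y-\tau_0\dot u .
$$

Then $u$ is supported on $[0,T']$, where $T'=T+2\ell$, and vanishes at both endpoints.

Fix $\epsilon\in(0,1)$. By (20), there is an $\eta_0\in(0,\omega_0)$ such that $\beta Q_\eta\le(1+\epsilon)H_{\omega_0+\eta}$ for $|\eta|\le\eta_0$.

The choice of $\ell$ gives $|\sin(\ell\eta/2)|\le\ell\rho(\omega_0+\eta)$. Hence

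$$
|\chi(j\eta)|^2\le\min\big(1,\ 16\rho(\omega_0+\eta)^2/(\ell^2\eta^4)\big). \tag{23}
$$

Also $Q_\eta\le C(1+\eta^2)(|w|^2+|d|^2)$. By (21) and (23), $\ell$ can be fixed so large that $\beta|\chi(j\eta)|^2Q_\eta\le\epsilon H_{\omega_0+\eta}$ for $|\eta|>\eta_0$. From now on, constants may depend on $\epsilon$.

The original signals are real, so positive frequencies contribute half of $\mathcal I$. Integration over $\eta$ gives

$$
2\beta\big(a\|r\|^2+c\|\dot u\|^2\big)\le(1+3\epsilon)\,\mathcal E. \tag{24}
$$

Equations (21) and (23) also give $\|\dot u+\dot y\|^2=O(\mathcal I)$. Using $\sup|f|^2\le2\|f\|\|\dot f\|$, it follows that

$$
\|r\|,\ \|\dot u\|,\ \|y\|,\ \|\dot y\|,\ \sup|y|=O(T^{-1}),\qquad \sup|u|=O(T^{-1/2}). \tag{25}
$$

Next, $|\chi(j(\omega-\omega_0))|^2+|\chi(j(\omega+\omega_0))|^2=1+O(\rho^2)$. Since $|\hat w|$ and $|\hat v|$ are even, (21) yields

$$
2\|u\|^2=\|w\|^2+O(T^{-2}),\qquad 2\|u+y\|^2=\|v\|^2+O(T^{-2}).
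$$

Combining these with (22) and the second estimate in (21) gives

$$
2\beta\|u\|^2=1+O(T^{-1}),\qquad \|u+y\|^2-\|u\|^2=O(T^{-2}). \tag{26}
$$

### B.3 Absorbed Energy

Let $f:=\chi(s-j\omega_0)v=\bar\delta_0\mathrm e^{j\omega_0t}(u+y)$. On $[0,T]$, time invariance gives $\Delta f=\mathrm e^{j\omega_0t}u$. Put

$$
S(t):=\int_0^t|u+y|^2-|u|^2\,d\tau .
$$

By (25), $S(t)=O(1/T)$. For $t\le T$, $S(t)=\|f\|_t^2-\|\Delta f\|_t^2$, which is nonnegative for every $\Delta\in\boldsymbol\Delta_{\rm mat}$.

Now suppose that $\Delta$ is symmetric. Write $\dot f=j\omega_0f+f_1$, where $\|f_1\|=O(1/T)$ by (25). Lemma 3 implies $|L_t(f,f_1)|^2\le K_t(f,f)K_t(f_1,f_1)$. Therefore (3) gives, for $t\le T$,

$$
|\operatorname{Im}f(t)^*(\Delta f)(t)|\le|L_t(f,\dot f)|\le\omega_0S(t)+S(t)^{1/2}\|f_1\|.
$$

The last term is $O(T^{-3/2})$. By (25), the left side equals $|\sin\theta_0|\,|u(t)|^2+O(T^{-3/2})$. Thus, for each of the two classes,

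$$
S(t)\ge\tau_{\min}|u(t)|^2-O(T^{-3/2}),\qquad 0\le t\le T.
$$

Define $\Phi(t):=\int_0^t2\operatorname{Re}u^*r\,d\tau$. By (25),

$$
\Phi(t)=S(t)-\tau_0|u(t)|^2+O(T^{-2}).
$$

Equation (26) gives $\Phi(T')=\Phi(\infty)=O(T^{-2})$. On $[T,T']$, $|u|^2\le2\ell\|\dot u\|^2=O(T^{-2})$, and hence $\Phi=O(T^{-2})$ there as well. It follows that

$$
\Phi(t)\ge\alpha|u(t)|^2-O(T^{-3/2}),\qquad 0\le t\le T'. \tag{27}
$$

### B.4 Completion of the Proof

Let $\kappa=(1-\epsilon)\pi/T'$ and $m(t)=-\kappa\tan(\kappa(t-T'/2))$ on $[0,T']$. Then $m=O(1/T)$ and $-\dot m=\kappa^2+m^2$.

Suppose $\alpha>0$. Expand $\int_0^{T'}|r-\alpha mu|^2dt\ge0$, integrate by parts, and use (27):

$$
\begin{aligned}
\|r\|^2&\ge\alpha m(T')\Phi(T')+\alpha\int_0^{T'}(\kappa^2+m^2)\Phi\,dt-\alpha^2\int_0^{T'}m^2|u|^2dt\\
&\ge\alpha^2\kappa^2\|u\|^2-O(T^{-5/2}).
\end{aligned}
$$

For $\alpha\le0$, the same bound is trivial with $\alpha_+$ in place of $\alpha$. Wirtinger's inequality gives $\|\dot u\|\ge\kappa\|u\|$. Substituting both bounds into (24) and using (26),

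$$
\mathcal E\ge\frac{(1-\epsilon)^2}{1+3\epsilon}\,\frac{\pi^2}{T^2}\,(c+a\alpha_+^2)-O(T^{-5/2}).
$$

Since $\epsilon$ is arbitrary, this proves the upper bound in (12) for $g_{\rm sym}$ and $g_{\rm mat}$. The bound for $g_{\rm sc}$ follows from $g_{\rm sc}\le g_{\rm sym}$. ∎
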